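\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{A Short Proof of Bootstrap Consistency in Nonlinear Panel Data Models with Interactive Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In nonlinear panels with interactive fixed effects, the limit distribution of the maximum likelihood estimator is not centered at the true value. Xu, Miao, Dhaene and Beyhum (2026) show that the parametric bootstrap reproduces this distribution, bias included. This paper gives a short, self-contained proof of their theorem. One likelihood comparison places the global maximizer next to an explicit oracle that is linear in the scores. One Taylor expansion then gives the bias and the variance. The proof needs no normalization of the factors and no analysis of the Hessian in the incidental parameters. Regularity is required only at the true parameter, and the bias and variance need not converge. The same calculation covers average partial effects.
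\end{abstract}

\section{Introduction}

Interactive fixed effects let unobserved individual traits and aggregate shocks enter a panel model as a product, with no restriction on how they relate to the covariates. In nonlinear models such as logit and probit, the price is an incidental parameter bias. When the dimensions $N$ and $T$ of the panel are comparable, the bias of the maximum likelihood estimator (MLE) has the same order as its standard deviation \citep{CFW}.

\citet{XMDB} show that the parametric bootstrap accounts for this bias automatically. Their main result, Theorem~3.2, says that the bootstrap distribution of the estimated slope consistently estimates its sampling distribution. The proof rests on a long chain of earlier results. It normalizes the factors through a penalty. From \citet{CFW} it takes a preliminary rate of convergence, local concavity of the penalized likelihood, and an entrywise approximation to the inverse Hessian in the incidental parameters. These feed into the general expansion of \citet{FVW}, which requires bounds on derivative tensors of order up to four in $\ell_q$ operator norms. Every link must then be made uniform in the parameter.

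We replace this chain by two steps. The first uses an oracle that updates each individual effect and each time effect by one scoring step from the truth, as if all other parameters were known. The oracle nearly solves the likelihood equations. The fact that the MLE has at least the likelihood of the oracle then forces their $N\times T$ matrices of fitted indices to be within $O_p(1)$ of each other in Frobenius norm. This one bound gives $\sqrt{NT}$-consistency of the slope, uniform consistency of the effects, their linear expansion, and the validity of the first-order conditions.

In the second step, we add to the quantity of interest a linear combination of the first-order conditions, chosen so that the sum has expected gradient zero. We expand this sum to second order, replacing the MLE by the oracle. What remains is a sum over independent rows and a sum over independent columns, and their means are the two bias terms.

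Both steps apply to any data-generating parameter in a shrinking neighborhood of the truth, and the first step puts the MLE in that neighborhood. Bootstrap consistency follows at once. Only textbook probability and linear algebra are used.
\\[0.5em]
\noindent\textbf{Related literature}

\noindent
The theorem proved here is due to \citet{XMDB}. The limit distribution, the bias formula and the weighted projections that appear in it are due to \citet{CFW}, who build on \citet{FVW}. \citet{CFW} also prove consistency by combining concavity in the index with a non-collinearity condition of the kind used in linear models \citep{Bai09}. Our first step is that argument, centered at the oracle instead of the truth. Our second step uses the orthogonalization of \citet{Neyman}; see \citet{BJW} for its role in incidental parameter problems. The calculation within each row is essentially the one-way calculation of \citet{HN}.

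It is well known that each estimated loading behaves to first order as if the factors were observed. See \citet{Bai03} for linear models, and \citet{Wang} and \citet{HG} for nonlinear ones. We use this expansion as a trial point and verify it afterwards. Studying an optimizer through a nearly stationary proxy is a device of \citet{CCFMY} in matrix completion, where the proxy is a gradient descent iterate. Lemma~\ref{lem:index} is a variant of familiar perturbation bounds for matrix factorizations \citep{Tu}. On computing the MLE, see \citet{ZZ}.

\citet{KS} and \citet{HJ} justify the parametric bootstrap under one-way effects, and \citet{GK} treat a block wild bootstrap for linear models with interactive effects. Deducing bootstrap consistency from convergence along parameter sequences is classical \citep{Beran}.

\section{Methodology}

\subsection{Model setup}

The parameter is $\theta=(\beta,\alpha,\gamma)$. Here $\beta\in\mathbb{R}^{d_x}$, the $N\times d_f$ matrix $\alpha$ has rows $\alpha_i'$, and the $T\times d_f$ matrix $\gamma$ has rows $\gamma_t'$. The dimensions $d_x$ and $d_f$ are fixed and known. Under $\Pp_\theta$ the outcomes are independent, with
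\[
Y_{it}\sim f(\cdot\mid Z_{it}(\theta)),\qquad Z_{it}(\theta)=X_{it}'\beta+\alpha_i'\gamma_t,
\]
where $f$ is a known density. In matrix form, $Z(\theta)=X\cdot\beta+\alpha\gamma'$, where $X\cdot\beta$ has entries $X_{it}'\beta$. The true value is $\theta_0$. We condition on the covariates, and return to random covariates in Corollary~\ref{cor:random}.

\subsection{Interactive fixed-effect estimator}

Let $\ell_{it}(z)=\log f(Y_{it}\mid z)$, with $j$th derivative $\ell_{it}^{(j)}(z)$. The MLE $\hat\theta$ is any measurable maximizer of
\[
\mathcal{L}(\theta)=\sum_{i,t}\ell_{it}(Z_{it}(\theta))\qquad\text{over }\Theta=\mathcal{B}\times\mathcal{A}^N\times\mathcal{G}^T.
\]
Two parameter values are \emph{versions} of each other if they have the same $\beta$ and the same product $\alpha\gamma'$. Versions have the same likelihood and generate the same distribution. They also give the same value to any average partial effect (APE)
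\[
\varDelta(\theta)=\frac1{NT}\sum_{i,t}\mu_{it}(\beta,\alpha_i'\gamma_t),
\]
where the functions $\mu_{it}(\beta,\pi)$ are nonrandom given $X$. A linear combination $\xi'\beta$ is the special case $\mu_{it}(\beta,\pi)=\xi'\beta$.

\subsection{Bootstrap inference}

Put $n=\sqrt{NT}$ and
\[
F_\theta(x)=\Pp_\theta\bigl(n(\hat\beta-\beta)\le x\bigr),\qquad x\in\mathbb{R}^{d_x}.
\]
The bootstrap draws new outcomes from $\Pp_{\hat\theta}$ and applies the same estimator to them, which gives $\hat\theta^*$. The bootstrap distribution function of $n(\hat\beta^*-\hat\beta)$ is therefore $F_{\hat\theta}$, and its target is $F_{\theta_0}$. Replacing $\hat\theta$ by a version does not change $F_{\hat\theta}$.

\section{Asymptotic theory}

Limits are taken as $N,T\to\infty$ with $T/N\to\kappa\in(0,\infty)$, so that $N$, $T$ and $n$ have the same order. Both $X$ and $\theta_0$ may change with $(N,T)$. The letters $c$ and $C$ denote positive constants, free of $i,t,N,T$, whose values may vary. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\op}$ for the spectral norm, and $\M_A$ for the projection on the orthogonal complement of the columns of $A$.

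\begin{assumption}[Parameter space]\label{as:space}
The sets $\mathcal{B}$, $\mathcal{A}$ and $\mathcal{G}$ are fixed and compact. For some $\varepsilon>0$ they contain the $\varepsilon$-balls around $\beta_0$, every $\alpha_{i0}$ and every $\gamma_{t0}$, respectively. Also, $\|X_{it}\|\le C$.
\end{assumption}

\begin{assumption}[Strong factors]\label{as:strong}
For large $n$, the eigenvalues of $\alpha_0'\alpha_0/N$ and $\gamma_0'\gamma_0/T$ are at least $c$.
\end{assumption}

\begin{assumption}[Generalized non-collinearity]\label{as:noncol}
For large $n$, $\|\M_{\alpha_0}(X\cdot b)\M_{\tilde\gamma}\|\ge cn\|b\|$ for all $b\in\mathbb{R}^{d_x}$ and all $T\times d_f$ matrices $\tilde\gamma$.
\end{assumption}

These conditions are contained in Assumptions 1, 3, 4 and 5(iii) of \citet{XMDB}.\footnote{As in their discussion of their Assumption 3, we take their neighborhood $\Theta_0\subset\Theta$ to be the Euclidean $\varepsilon$-ball around $\theta_0$. Their Assumption 4 prints the dimension of $\tilde\gamma$ with $d_x$. We read $d_f$, as in Assumption 1(vi) of \citet{CFW}.}

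\begin{assumption}[Smoothness and concavity]\label{as:smooth}
The function $\ell(z)=\log f(Y\mid z)$ is finite and concave. There are $\delta>0$ and a fixed set $\mathcal{Z}$ containing every $Z_{it}(\theta_0)$ such that, for $z_0\in\mathcal{Z}$ and $Y\sim f(\cdot\mid z_0)$:
\begin{itemize}
\item[(i)] almost surely, $\ell$ is four times continuously differentiable on $[z_0-\delta,z_0+\delta]$, and $c\le-\ell^{(2)}\le C$ there;
\item[(ii)] the maximum of $|\ell^{(1)}|,\dots,|\ell^{(4)}|$ over this interval has a finite eighth moment.
\end{itemize}
\end{assumption}

This follows from Assumptions 5 and 6 of \citet{XMDB}, used at $\theta_0$ only: halve their $\delta$ and let $\mathcal{Z}$ be the set of all $z_0$ with properties (i) and (ii). Their moment bound may be read conditionally on $X$ or unconditionally, since (ii) asks only for finiteness.

To describe the limit, let $\E_z$ denote expectation under $f(\cdot\mid z)$, and define
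\[
w(z)=-\E_z\ell^{(2)}(z),\qquad \chi(z)=\E_z\bigl[\ell^{(1)}(z)\ell^{(2)}(z)+\tfrac12\ell^{(3)}(z)\bigr].
\]
For a given $\theta$, let $w_{it}$ and $\chi_{it}$ be their values at $Z_{it}(\theta)$, and put
\[
A_i=\sum_tw_{it}\gamma_t\gamma_t',\qquad \Gamma_t=\sum_iw_{it}\alpha_i\alpha_i',\qquad
h_{it}=\gamma_t'A_i^{-1}\gamma_t+\alpha_i'\Gamma_t^{-1}\alpha_i.
\]
A superscript $0$ indicates evaluation at $\theta_0$. Project each covariate on the space
\[
\mathcal{T}=\{u\gamma_0'+\alpha_0v':u\in\mathbb{R}^{N\times d_f},\ v\in\mathbb{R}^{T\times d_f}\}
\]
by least squares with weights $w_{it}^0$, and let $\widetilde X_{it}\in\mathbb{R}^{d_x}$ collect the residuals. Set
\[
W=\frac1{n^2}\sum_{i,t}w^0_{it}\widetilde X_{it}\widetilde X_{it}',\qquad
B=\frac1n\sum_{i,t}h^0_{it}\chi^0_{it}\widetilde X_{it}.
\]

Each of the $N+T$ effects is estimated with an error of order $n^{-1/2}$, so the Euclidean norm is too strong for consistency of $\hat\theta$. We use instead
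\[
\|\theta\|_\infty=\max\bigl\{\|\beta\|,\max_i\|\alpha_i\|,\max_t\|\gamma_t\|\bigr\},\qquad
\Theta_n=\{\theta:\|\theta-\theta_0\|_\infty\le\eta\},\qquad \eta=n^{-2/5}.
\]

\begin{theorem}[Uniform asymptotic normality]\label{thm:normal}
Let Assumptions \ref{as:space}--\ref{as:smooth} hold, and let $G$ be the distribution function of $\mathcal{N}(W^{-1}B,W^{-1})$. Then
\[
\sup_{\theta\in\Theta_n}\,\sup_{x\in\mathbb{R}^{d_x}}|F_\theta(x)-G(x)|\to0.
\]
\end{theorem}

The same $G$ serves for all of $\Theta_n$. The main theorem therefore only requires, in addition, that some version of $\hat\theta$ lie in $\Theta_n$.

\begin{theorem}[Bootstrap consistency for the MLE]\label{thm:boot}
Let Assumptions \ref{as:space}--\ref{as:smooth} hold. Then
\[
\sup_{x\in\mathbb{R}^{d_x}}\Bigl|\Pp_{\hat\theta}\bigl(\sqrt{NT}(\hat\beta^*-\hat\beta)\le x\bigr)-\Pp_{\theta_0}\bigl(\sqrt{NT}(\hat\beta-\beta_0)\le x\bigr)\Bigr|\to0
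\]
in $\Pp_{\theta_0}$-probability.
\end{theorem}

Weak dependence of the covariates matters only if the sampling distribution is to be averaged over $X$.

\begin{corollary}[Random covariates]\label{cor:random}
Let $X$ be random. Suppose that, with nonrandom constants and nonrandom $\mathcal{Z}$, Assumptions \ref{as:space}, \ref{as:strong} and \ref{as:smooth} hold almost surely and Assumption~\ref{as:noncol} holds with probability approaching one (wpa1).
\begin{itemize}
\item[(i)] Then $\sup_x|F_{\hat\theta}(x)-F_{\theta_0}(x)|\to0$ in probability.
\item[(ii)] Suppose also that the $X_{it}$ are independent over $i$ for each $t$, and strongly mixing over $t$ for each $i$, with coefficients bounded by one sequence that tends to zero. Then (i) holds with the unconditional distribution function $\E F_{\theta_0}$ in place of $F_{\theta_0}$. Moreover, $\sup_x|\E F_{\theta_0}(x)-\overline G(x)|\to0$, where $\overline G$ is defined like $G$ from the nonrandom $\overline W$ and $\overline B$ in \eqref{eq:pop}.
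\end{itemize}
\end{corollary}

The condition in (ii) follows from Assumption 2(ii) of \citet{XMDB}. Their Theorem~3.2 thus holds under their Assumptions 1--6, whether or not the sampling distribution is conditional on $X$. Their Assumption 7, that the bias and variance converge, is not needed.

Their Theorem~3.1, on normality uniformly over $\Theta_0$, follows too. Their assumptions are uniform over $\Theta_0$, and a perturbation of bounded Euclidean norm preserves Assumption~\ref{as:strong}. So any sequence in $\Theta_0$ can play the role of $\theta_0$ above, and their Assumption~7 replaces the bias and variance by their limits.\footnote{For that statement, though not for bootstrap consistency, $\Theta_0$ must be understood to stay a fixed distance from the boundary of $\Theta$. Otherwise it fails: if a scalar $\beta$ is within $1/n$ of $\max\mathcal{B}$, then $F_\theta(1)=1$. In the notation of their expansion, the limiting mean is $\overline W_\infty^{-1}\overline B_\infty$.}

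Our proof treats the slope as a special APE, so it also gives the following result for fixed covariates.

\begin{assumption}[Partial effects]\label{as:ape}
On a ball of fixed radius around $(\beta_0,\alpha_{i0}'\gamma_{t0})$, the function $\mu_{it}$ has continuous partial derivatives of orders one to three, all bounded by $C$.
\end{assumption}

\begin{theorem}[Bootstrap consistency for APEs]\label{thm:ape}
Let Assumptions \ref{as:space}--\ref{as:ape} hold, and let the variance $V^\varDelta$ in \eqref{eq:BV} be bounded away from zero. Then, in $\Pp_{\theta_0}$-probability,
\[
\sup_{x\in\mathbb{R}}\Bigl|\Pp_{\hat\theta}\bigl(n\{\varDelta(\hat\theta^*)-\varDelta(\hat\theta)\}\le x\bigr)-\Pp_{\theta_0}\bigl(n\{\varDelta(\hat\theta)-\varDelta(\theta_0)\}\le x\bigr)\Bigr|\to0.
\]
\end{theorem}

\section{Conclusion}

Centering the usual consistency argument at a one-step oracle turns it into a first-order expansion of all the estimated effects. For a criterion with expected gradient zero, this first-order information determines the second-order bias. Together, the two observations prove the bootstrap theorem of \citet{XMDB} without inverting any matrix of growing dimension. Like that theorem, the argument concerns strong factors, conditionally independent outcomes, and panels with $N$ and $T$ of the same order.

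\begin{thebibliography}{99}
\small
\bibitem[Bai(2003)]{Bai03} Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica}, 71:135--171.
\bibitem[Bai(2009)]{Bai09} Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica}, 77:1229--1279.
\bibitem[Beran(1984)]{Beran} Beran, R. (1984). Bootstrap methods in statistics. \emph{Jahresbericht der Deutschen Mathematiker-Vereinigung}, 86:14--30.
\bibitem[Bonhomme et~al.(2024)]{BJW} Bonhomme, S., Jochmans, K., and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\bibitem[Chen et~al.(2021)]{CFW} Chen, M., Fern\'andez-Val, I., and Weidner, M. (2021). Nonlinear factor models for network and panel data. \emph{Journal of Econometrics}, 220:296--324.
\bibitem[Chen et~al.(2020)]{CCFMY} Chen, Y., Chi, Y., Fan, J., Ma, C., and Yan, Y. (2020). Noisy matrix completion: Understanding statistical guarantees for convex relaxation via nonconvex optimization. \emph{SIAM Journal on Optimization}, 30:3098--3121.
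\bibitem[Fern\'andez-Val and Weidner(2016)]{FVW} Fern\'andez-Val, I. and Weidner, M. (2016). Individual and time effects in nonlinear panel models with large $N$, $T$. \emph{Journal of Econometrics}, 192:291--312.
\bibitem[Gong and Kim(2026)]{GK} Gong, Z. and Kim, M.~S. (2026). Bootstrap inference for interactive fixed effects models under heteroskedasticity and serial dependence. arXiv:2612.35935.
\bibitem[Hahn and Newey(2004)]{HN} Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica}, 72:1295--1319.
\bibitem[Higgins and Jochmans(2024)]{HJ} Higgins, A. and Jochmans, K. (2024). Bootstrap inference for fixed-effect models. \emph{Econometrica}, 92:411--427.
\bibitem[Huang and Gu(2026)]{HG} Huang, C. and Gu, Y. (2026). From good starts to optimal inference: Generalized latent factor models with missing data. arXiv:2609.11740.
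\bibitem[Ibragimov(1962)]{Ibr} Ibragimov, I.~A. (1962). Some limit theorems for stationary processes. \emph{Theory of Probability and Its Applications}, 7:349--382.
\bibitem[Kim and Sun(2016)]{KS} Kim, M.~S. and Sun, Y. (2016). Bootstrap and $k$-step bootstrap bias corrections for the fixed effects estimator in nonlinear panel data models. \emph{Econometric Theory}, 32:1523--1568.
\bibitem[Neyman(1959)]{Neyman} Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In Grenander, U., editor, \emph{Probability and Statistics}, pages 213--234. Wiley.
\bibitem[Tu et~al.(2016)]{Tu} Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M., and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. In \emph{Proceedings of the 33rd International Conference on Machine Learning}.
\bibitem[van~der Vaart(1998)]{vdV} van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
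\bibitem[Wang(2022)]{Wang} Wang, F. (2022). Maximum likelihood estimation and inference for high dimensional generalized factor models with application to factor-augmented regressions. \emph{Journal of Econometrics}, 229:180--200.
\bibitem[Xu et~al.(2026)]{XMDB} Xu, H., Miao, W., Dhaene, G., and Beyhum, J. (2026). Bootstrap inference in nonlinear panel data models with interactive fixed effects. arXiv:2604.26826.
\bibitem[Zeleneev and Zhang(2025)]{ZZ} Zeleneev, A. and Zhang, W. (2025). Tractable estimation of nonlinear panels with interactive fixed effects. arXiv:2511.15427.
\end{thebibliography}

\appendix
\section*{Appendix}

Appendix~\ref{app:A} deduces the theorems from the two steps described in the introduction, which are Lemma~\ref{lem:oracle} and Theorem~\ref{thm:exp}. Appendix~\ref{app:B} proves these two results. Appendix~\ref{app:C} treats random covariates.

\section{Proof of Bootstrap Consistency}\label{app:A}

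\begin{proof}[Proof of Theorem~\ref{thm:normal}]
It suffices to prove $\sup_x|F_\theta(x)-G(x)|\to0$ along an arbitrary sequence $\theta\in\Theta_n$. By Lemma~\ref{lem:proj}, we may pass to a subsequence on which $B$ converges and $W$ has a positive definite limit. Theorem~\ref{thm:exp} with $\mu_{it}=\xi'\beta$ gives
\[
n\,\xi'(\hat\beta-\beta)=\frac1n\sum_{i,t}\ell^{(1)}_{it}(Z_{it}(\theta))\,\widetilde X_{it}'W^{-1}\xi+\xi'W^{-1}B+o_p(1).
\]
The summands are independent. By Lemmas~\ref{lem:one} and~\ref{lem:proj} they are centered and, with the factor $1/n$, their variances add up to $\xi'W^{-1}\xi+O(\eta)$ and their fourth moments to $O(n^{-2})$. Lyapunov's theorem and the Cram\'er--Wold device give the normal limit. Weak convergence to a continuous distribution function on $\mathbb{R}^{d_x}$ is uniform in $x$ \citep[Lemma~2.11]{vdV}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
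By Lemma~\ref{lem:oracle} with $\theta=\theta_0$, some version of $\hat\theta$ lies in $\Theta_n$ wpa1. On that event,
\[
\sup_x|F_{\hat\theta}(x)-F_{\theta_0}(x)|\le2\sup_{\theta\in\Theta_n}\sup_x|F_\theta(x)-G(x)|\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ape}]
Repeat the two proofs above, applying Theorem~\ref{thm:exp} to the given $\mu_{it}$. The bounded sequences $B^\varDelta$ and $V^\varDelta$ take the places of $\xi'W^{-1}B$ and $\xi'W^{-1}\xi$.
\end{proof}

\section{Uniform Expansion}\label{app:B}

Assumptions \ref{as:space}--\ref{as:smooth} are in force, and $n$ is large. Any parameter within $2\eta$ of $\theta_0$ in $\|\cdot\|_\infty$ is then interior to $\Theta$, and its indices are within $C\eta\le\delta/4$ of the true ones. Its factor matrices differ from $\alpha_0$ and $\gamma_0$ by $o(\sqrt n)$ in norm, so their singular values lie in $[c\sqrt n,C\sqrt n]$. Hence the eigenvalues of $A_i$ and $\Gamma_t$ lie in $[cn,Cn]$, and $0\le nh_{it}\le C$.

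\subsection{Auxiliary Lemmas}

The first lemma concerns a single observation.

\begin{lemma}\label{lem:one}
There are functions $L_{it}\ge1$ of $Y_{it}$ such that, on the interval $|z-Z_{it}(\theta_0)|\le\delta/4$:
\begin{itemize}
\item[(i)] $\E_z\exp\{\tau\ell^{(1)}_{it}(z)\}\le\exp(C\tau^2)$ for $|\tau|\le\delta/2$;
\item[(ii)] $|\ell_{it}^{(j)}(z)|\le L_{it}$ for $1\le j\le4$, and $\E_zL_{it}^4\le C$;
\item[(iii)] $\E_z\ell_{it}^{(1)}(z)=0$ and $\E_z\ell_{it}^{(1)}(z)^2=w(z)$, and $w$ and $\chi$ are bounded and Lipschitz with constant $C$.
\end{itemize}
\end{lemma}

\begin{proof}
We may take $\mathcal{Z}$ bounded, so that it has a finite subset within $\delta/4$ of each of its points. It is therefore enough to treat one $z_0\in\mathcal{Z}$ and $|z-z_0|\le\delta/2$. Let $L$ be one plus the maximum in Assumption~\ref{as:smooth}(ii). If $|z+\tau-z_0|\le\delta$, the curvature bounds give
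\[
\exp\{\tau\ell^{(1)}(z)-C\tau^2\}\le\frac{f(Y\mid z+\tau)}{f(Y\mid z)}\le\exp\{\tau\ell^{(1)}(z)\}.
\]
The ratio has mean one under $\E_z$, which proves (i). Taking $z=z_0$ and $\tau=\pm\delta$ shows likewise that $\rho=\exp\{\delta|\ell^{(1)}(z_0)|/2\}$ has $\E_{z_0}\rho^2\le C$. The upper bound gives $f(Y\mid z)\le\rho f(Y\mid z_0)$. Thus $\E_zL^4\le\E_{z_0}[L^4\rho]\le C$ by Cauchy--Schwarz, which proves (ii).

The same domination justifies $\partial_z\E_z\varphi(z)=\E_z[\partial_z\varphi(z)+\varphi(z)\ell^{(1)}(z)]$ whenever $|\varphi|+|\partial_z\varphi|\le CL^2$, and shows that this derivative is bounded. The choices $\varphi=1$, $\ell^{(1)}$, $\ell^{(2)}$ and $\ell^{(1)}\ell^{(2)}+\ell^{(3)}/2$ give (iii).
\end{proof}

The next two lemmas are linear algebra. The first says that the index determines the parameter stably on all of $\Theta$, up to the choice of version.

\begin{lemma}\label{lem:index}
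Let $\|\bar\theta-\theta_0\|_\infty\le2\eta$. Every $\tilde\theta\in\Theta$ has a version $\bar\theta+(b,p,q)$, not necessarily in $\Theta$, with
\[
n\|b\|+\sqrt n\,(\|p\|+\|q\|)\le C\|Z(\tilde\theta)-Z(\bar\theta)\|.
\]
\end{lemma}

\begin{proof}
Write $D=Z(\tilde\theta)-Z(\bar\theta)=X\cdot b+Q$, where $b=\tilde\beta-\bar\beta$ and $Q=\tilde\alpha\tilde\gamma'-\bar\alpha\bar\gamma'$. Since $\|\M_{\bar\alpha}-\M_{\alpha_0}\|_{\op}\to0$ and $\|X\cdot b\|\le Cn\|b\|$, Assumption~\ref{as:noncol} holds with $\bar\alpha$ in place of $\alpha_0$. As $\M_{\bar\alpha}Q\M_{\tilde\gamma}=0$, it gives $n\|b\|\le C\|D\|$, and hence $\|Q\|\le C\|D\|$.

It remains to find $p$ and $q$ of norm at most $C\|Q\|/\sqrt n$. Fix a small $c_0>0$. If $\|Q\|\ge c_0n$, then $p=\tilde\alpha-\bar\alpha$ and $q=\tilde\gamma-\bar\gamma$ will do, by compactness. Otherwise let $p=Q\bar\gamma(\bar\gamma'\bar\gamma)^{-1}$. Then $\|p\|\le C\|Q\|/\sqrt n\le Cc_0\sqrt n$, so the singular values of $\bar\alpha+p$ are at least $c\sqrt n$. Now $\bar\alpha+p=\tilde\alpha H$ with $H=\tilde\gamma'\bar\gamma(\bar\gamma'\bar\gamma)^{-1}$, so $H$ is invertible, and $\bar\gamma+q=\tilde\gamma(H^{-1})'$ defines a version. Finally, $(\bar\alpha+p)q'=Q-p\bar\gamma'=Q\M_{\bar\gamma}$, which gives $\|q\|\le C\|Q\|/\sqrt n$.
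\end{proof}

\begin{lemma}\label{lem:proj}
Let $|Q_{it}|\le C$ and $c\le\omega_{it}\le C$. The projection of $Q$ on $\mathcal{T}$ with weights $\omega_{it}$ can be written as $u\gamma_0'+\alpha_0v'$ with all rows $u_i'$ and $v_t'$ uniformly bounded. Consequently $\widetilde X_{it}$, $B$ and $W$ are bounded. So is $W^{-1}$.
\end{lemma}

\begin{proof}
The projection has norm at most $Cn$. Replace $v$ by $\M_{\gamma_0}v$, absorbing the difference in $u$. Then $u\gamma_0'$ and $\alpha_0v'$ are orthogonal in the Frobenius inner product, so $\|u\|+\|v\|\le C\sqrt n$. The normal equation for row $i$ is
\[
\Bigl(\sum_t\omega_{it}\gamma_{t0}\gamma_{t0}'\Bigr)u_i=\sum_t\omega_{it}\gamma_{t0}(Q_{it}-\alpha_{i0}'v_t)=O(n+\sqrt n\|v\|)=O(n).
\]
Thus $\|u_i\|\le C$, and likewise $\|v_t\|\le C$. Lastly, $\M_{\alpha_0}(\cdot)\M_{\gamma_0}$ annihilates $\mathcal{T}$, so
$b'Wb\ge cn^{-2}\|\M_{\alpha_0}(X\cdot b)\M_{\gamma_0}\|^2\ge c\|b\|^2$.
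\end{proof}

\subsection{Comparison with the Oracle}

For the rest of this appendix, fix a sequence $\theta\in\Theta_n$. Expectations, the norms $\|\cdot\|_{L^k}$ and the symbols $O_p$ refer to $\Pp_\theta$. Functions shown without an argument are evaluated at $\theta$, and $s_{it}=\ell^{(1)}_{it}$. The oracle is
\[
\bar\theta=\theta+(0,a,g),\qquad a_i=A_i^{-1}\sum_t\gamma_ts_{it},\qquad g_t=\Gamma_t^{-1}\sum_i\alpha_is_{it}.
\]
Note that $a_i$ depends only on row $i$ of the outcomes, $g_t$ only on column $t$, and $\E a_ia_i'=A_i^{-1}$.

Each coordinate of $\sqrt n\,a_i$ or $\sqrt n\,g_t$ is a sum of $O(n)$ independent scores with coefficients $O(n^{-1/2})$. By Lemma~\ref{lem:one}(i), its moment generating function at $\pm1$ is bounded. With $e_{it}=\|a_i\|+\|g_t\|$, it follows that
\begin{equation}\label{eq:size}
\|e_{it}\|_{L^8}\le Cn^{-1/2},\qquad \Pp_\theta\Bigl(\max_{i,t}e_{it}>\eta/2\Bigr)\le Cn\exp(-c\sqrt n\,\eta)\to0.
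\end{equation}
Next, if each $\zeta_{it}$ is a matrix-valued function of $Y_{it}$ with $\|\zeta_{it}\|\le CL_{it}$, then
\begin{equation}\label{eq:sums}
\Bigl\|\sum_t(\zeta_{it}-\E\zeta_{it})\Bigr\|_{L^4}\le C\sqrt n,\qquad
\Bigl\|\sum_t\zeta_{it}g_t\Bigr\|_{L^2}\le C.
\end{equation}
Indeed, both sums have independent terms. The first bound follows by expanding the fourth power. In the second sum, each term has second moment $O(1/n)$ and mean $\E[\zeta_{it}s_{it}]\Gamma_t^{-1}\alpha_i=O(1/n)$. The same bounds hold with rows and columns exchanged.

\begin{lemma}[The MLE is close to the oracle]\label{lem:oracle}
The MLE has a version $\hat\theta=\theta+(b,a+p,g+q)$ with
\[
\|b\|=O_p(n^{-1}),\qquad \|p\|+\|q\|=O_p(n^{-1/2}).
\]
This version satisfies $\|\hat\theta-\theta\|_\infty\le\eta$ and $\nabla\mathcal{L}(\hat\theta)=0$ wpa1.
\end{lemma}

\begin{proof}
Work on the event $\max e_{it}\le\eta/2$, on which $\bar\theta\in\Theta$. Let $S$ and $\bar S$ be the matrices with entries $s_{it}$ and $\bar s_{it}=\ell_{it}^{(1)}(Z_{it}(\bar\theta))$. We first show that the oracle is nearly stationary, in the sense that
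\begin{equation}\label{eq:grad}
\|\bar S\bar\gamma\|+\|\bar S'\bar\alpha\|=O_p(\sqrt n),\qquad
\sum_{i,t}\bar s_{it}X_{it}=O_p(n),\qquad \|\bar S\|_{\op}=O_p(n^{3/4}).
\end{equation}
By Taylor's theorem,
\begin{equation}\label{eq:sbar}
\bar s_{it}=s_{it}+\ell^{(2)}_{it}(\gamma_t'a_i+\alpha_i'g_t)+O(L_{it}e_{it}^2),
\end{equation}
and $\|L_{it}e_{it}^2\|_{L^2}\le C/n$ by \eqref{eq:size}. Multiply by $\bar\gamma_t=\gamma_t+g_t$, sum over $t$, and use $\sum_ts_{it}\gamma_t=A_ia_i$:
\[
\sum_t\bar s_{it}\bar\gamma_t=\Bigl\{\sum_t(\ell^{(2)}_{it}+w_{it})\gamma_t\gamma_t'\Bigr\}a_i
+\sum_t\bigl(s_{it}I+\ell^{(2)}_{it}\gamma_t\alpha_i'\bigr)g_t+O\Bigl(\sum_tL_{it}e_{it}^2\Bigr).
\]
By \eqref{eq:size} and \eqref{eq:sums}, each of the three terms is bounded in $L^2$, uniformly in $i$. Together with the same argument for columns, this gives the first bound in \eqref{eq:grad}. For the second, multiply \eqref{eq:sbar} by $X_{it}$ and sum. The term $\sum s_{it}X_{it}$ is $O_p(n)$ by independence, the terms in $a_i$ and $g_t$ are $O_p(n)$ by the second bound in \eqref{eq:sums}, and the remainder is $O_p(n)$. For the third, note that $\|\bar S-S\|^2\le C\sum e_{it}^2=O_p(n)$, because $\ell_{it}^{(2)}$ is bounded, and that
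\[
\E\|S\|_{\op}^4\le\E\|SS'\|^2=\sum_{i,j}\E\Bigl(\sum_ts_{it}s_{jt}\Bigr)^2\le C(NT^2+N^2T).
\]

We now compare likelihoods. Let $D=Z(\hat\theta)-Z(\bar\theta)$, whose entries are bounded by compactness. The function $d\mapsto\ell_{it}(Z_{it}(\bar\theta)+d)-\ell_{it}(Z_{it}(\bar\theta))-\bar s_{it}d$ is at most $-cd^2$ for $|d|\le\delta/2$, and by concavity it decreases away from zero. So, with a smaller $c$, it is at most $-cD_{it}^2$ at $d=D_{it}$. Summing,
\[
0\le\mathcal{L}(\hat\theta)-\mathcal{L}(\bar\theta)\le\sum_{i,t}\bar s_{it}D_{it}-c\|D\|^2.
\]
Take the version $\hat\theta=\bar\theta+(b,p,q)$ of Lemma~\ref{lem:index}, so that $D=X\cdot b+p\bar\gamma'+\bar\alpha q'+pq'$. By \eqref{eq:grad} and that lemma,
\begin{align*}
c\|D\|^2&\le\|b\|\Bigl\|\sum_{i,t}\bar s_{it}X_{it}\Bigr\|+\|p\|\|\bar S\bar\gamma\|+\|q\|\|\bar S'\bar\alpha\|+\|\bar S\|_{\op}\|p\|\|q\|\\
&\le O_p(1)\|D\|+O_p(n^{-1/4})\|D\|^2.
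\end{align*}
Hence $\|D\|=O_p(1)$, and Lemma~\ref{lem:index} gives the rates. In particular, $\|\hat\theta-\theta\|_\infty\le\eta/2+O_p(n^{-1/2})\le\eta$ wpa1. This version is then an interior point of $\Theta$ that maximizes $\mathcal{L}$, so the gradient vanishes there.
\end{proof}

\subsection{The Expansion}

Let Assumption~\ref{as:ape} hold. Let $\Psi$ be the projection of $(\partial_\pi\mu^0_{it}/w^0_{it})$ on $\mathcal{T}$ with weights $w_{it}^0$, and put
\[
\lambda=W^{-1}\frac1{n^2}\sum_{i,t}\bigl(\partial_\beta\mu^0_{it}-w^0_{it}\Psi_{it}X_{it}\bigr),\qquad
R^0_{it}=\Psi_{it}+\widetilde X_{it}'\lambda,
\]
\begin{equation}\label{eq:BV}
B^\varDelta=\frac1n\sum_{i,t}h^0_{it}\bigl(\chi^0_{it}R^0_{it}+\tfrac12\partial_{\pi\pi}\mu^0_{it}\bigr),\qquad
V^\varDelta=\frac1{n^2}\sum_{i,t}w^0_{it}(R^0_{it})^2.
\end{equation}
For $\mu_{it}=\xi'\beta$, these reduce to $\Psi=0$, $R^0_{it}=\widetilde X_{it}'W^{-1}\xi$, $B^\varDelta=\xi'W^{-1}B$ and $V^\varDelta=\xi'W^{-1}\xi$.

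By Lemma~\ref{lem:proj}, $R^0_{it}=X_{it}'\lambda+u_i'\gamma_{t0}+\alpha_{i0}'v_t$ with $\lambda$, $u_i$ and $v_t$ nonrandom and uniformly bounded. The normal equations of the projections and the definition of $\lambda$ give
\begin{equation}\label{eq:orth}
\begin{gathered}
\sum_t(\partial_\pi\mu^0_{it}-w^0_{it}R^0_{it})\gamma_{t0}=0,\qquad
\sum_i(\partial_\pi\mu^0_{it}-w^0_{it}R^0_{it})\alpha_{i0}=0,\\
\sum_{i,t}(\partial_\beta\mu^0_{it}-w^0_{it}R^0_{it}X_{it})=0.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:exp}
Let Assumptions \ref{as:space}--\ref{as:ape} hold. Along every sequence $\theta\in\Theta_n$,
\[
n\{\varDelta(\hat\theta)-\varDelta(\theta)\}=\frac1n\sum_{i,t}s_{it}R^0_{it}+B^\varDelta+O_p(n^{-1/5}).
\]
\end{theorem}

\begin{proof}
\emph{An orthogonal criterion.} Keep $\lambda,u,v$ fixed and define, for a variable parameter $\tilde\theta$,
\[
R_{it}(\tilde\theta)=X_{it}'\lambda+u_i'\tilde\gamma_t+\tilde\alpha_i'v_t,\qquad
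m_{it}(\tilde\theta)=\mu_{it}(\tilde\beta,\tilde\alpha_i'\tilde\gamma_t)+\ell^{(1)}_{it}(Z_{it}(\tilde\theta))R_{it}(\tilde\theta).
\]
The second terms of the $m_{it}$ add up to the derivative of $\mathcal{L}$ in the direction $(\lambda,u,v)$. This derivative vanishes wpa1 at the version $\hat\theta$ of Lemma~\ref{lem:oracle}, and then
\begin{equation}\label{eq:identity}
n^2\{\varDelta(\hat\theta)-\varDelta(\theta)\}=\sum_{i,t}s_{it}R_{it}+\sum_{i,t}\{m_{it}(\hat\theta)-m_{it}(\theta)\}.
\end{equation}
The function $m_{it}$ depends on $\tilde\theta$ only through $(\tilde\beta,\tilde\alpha_i,\tilde\gamma_t)$. Within $2\eta$ of $\theta_0$, its derivatives of orders one to three are $O(L_{it})$. At $\theta$ we have $\partial_\beta m_{it}=\partial_\beta\mu_{it}+\ell^{(2)}_{it}R_{it}X_{it}$ and
\begin{equation}\label{eq:derivs}
\begin{aligned}
\partial_\alpha m_{it}&=(\partial_\pi\mu_{it}+\ell^{(2)}_{it}R_{it})\gamma_t+s_{it}v_t,\\
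\partial_{\alpha\alpha}m_{it}&=(\partial_{\pi\pi}\mu_{it}+\ell^{(3)}_{it}R_{it})\gamma_t\gamma_t'+\ell^{(2)}_{it}(\gamma_tv_t'+v_t\gamma_t'),
\end{aligned}
\end{equation}
with symmetric formulas for $\gamma$. By Lemma~\ref{lem:one}(iii), the means of the first derivatives differ by $O(\eta)$ from the summands in \eqref{eq:orth}. Since $\sqrt n\le n\eta$, the first bound in \eqref{eq:sums} yields
\begin{equation}\label{eq:small}
\Bigl\|\sum_t\partial_\alpha m_{it}\Bigr\|_{L^4}+\Bigl\|\sum_i\partial_\gamma m_{it}\Bigr\|_{L^4}\le Cn\eta,\qquad
\sum_{i,t}\partial_\beta m_{it}=O_p(n^2\eta).
\end{equation}

\emph{Taylor expansion.} Expand each $m_{it}(\hat\theta)-m_{it}(\theta)$ to second order in the increment $(b,a_i+p_i,g_t+q_t)$, which is $O(\eta)$ wpa1, and sum over $i$ and $t$. Four groups of terms are negligible.
\begin{itemize}
\item The third-order remainder is $O(\eta^3\sum L_{it})=O_p(n^{4/5})$.
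\item By \eqref{eq:small} and Cauchy--Schwarz, the first-order terms in $b$, $p$ and $q$ are
\[
\|b\|\,O_p(n^2\eta)+(\|p\|+\|q\|)\,O_p(n^{3/2}\eta)=O_p(n\eta).
\]
\item The second-order terms that contain $b$, $p$ or $q$ are bounded by
\[
C\eta\Bigl(\sum_{i,t}L_{it}^2\Bigr)^{1/2}\bigl(n^2\|b\|^2+T\|p\|^2+N\|q\|^2\bigr)^{1/2}=O_p(n\eta).
\]
\item The mixed term $\sum_ia_i'\sum_t(\partial_{\alpha\gamma}m_{it})g_t$ has $L^1$ norm $O(\sqrt n)$, by \eqref{eq:size} and \eqref{eq:sums}.
\end{itemize}
What remains is $\sum_iK_i$ and its counterpart for columns, where
\[
K_i=a_i'\sum_t\partial_\alpha m_{it}+\tfrac12a_i'\Bigl(\sum_t\partial_{\alpha\alpha}m_{it}\Bigr)a_i.
\]

\emph{The bias.} Each $K_i$ depends only on row $i$, and $\|K_i\|_{L^2}\le C\sqrt n\,\eta$ by \eqref{eq:size}, \eqref{eq:small} and H\"older's inequality. By independence, $\sum_i(K_i-\E K_i)=O_p(n\eta)$. Replacing $\sum_t\partial_{\alpha\alpha}m_{it}$ by its mean changes $\E K_i$ by $O(n^{-1/2})$, by \eqref{eq:size} and \eqref{eq:sums}. Since $\E a_ia_i'=A_i^{-1}$,
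\begin{align*}
\E K_i&=\sum_t\Bigl\{\gamma_t'A_i^{-1}\E[s_{it}\,\partial_\alpha m_{it}]+\tfrac12\operatorname{Tr}\bigl(A_i^{-1}\E\,\partial_{\alpha\alpha}m_{it}\bigr)\Bigr\}+O(n^{-1/2})\\
&=\sum_t\gamma_t'A_i^{-1}\gamma_t\,\bigl(\chi_{it}R_{it}+\tfrac12\partial_{\pi\pi}\mu_{it}\bigr)+O(n^{-1/2}).
\end{align*}
Here the last terms in the two lines of \eqref{eq:derivs} contribute $w_{it}\gamma_t'A_i^{-1}v_t$ and $-w_{it}\gamma_t'A_i^{-1}v_t$, and cancel. Adding the columns and dividing \eqref{eq:identity} by $n$, we obtain
\[
n\{\varDelta(\hat\theta)-\varDelta(\theta)\}=\frac1n\sum_{i,t}s_{it}R_{it}+\frac1n\sum_{i,t}h_{it}\bigl(\chi_{it}R_{it}+\tfrac12\partial_{\pi\pi}\mu_{it}\bigr)+O_p(n^{-1/5}).
\]
Finally, the nonrandom quantities $nh_{it}$, $\chi_{it}$, $R_{it}$ and $\partial_{\pi\pi}\mu_{it}$ are bounded and differ by $O(\eta)$ from their values at $\theta_0$. Substituting those values changes the second term by $O(\eta)$, and the first by a centered variable with variance $O(\eta^2)$.
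\end{proof}

\section{Random Covariates}\label{app:C}

In this appendix, $\E$ averages over $X$. For each covariate $k$, project the matrix with entries $\E[w^0_{it}X_{it,k}]/\E w^0_{it}$ on $\mathcal{T}$ with weights $\E w^0_{it}$. Subtract the projection from $X_{it,k}$ and call the result $\breve X_{it,k}$. Define $\bar h_{it}$ like $h^0_{it}$, with $\E A^0_i$ and $\E\Gamma^0_t$ in place of $A^0_i$ and $\Gamma^0_t$. The population counterparts of $W$ and $B$, in the form used by \citet{XMDB}, are
\begin{equation}\label{eq:pop}
\overline W=\frac1{n^2}\sum_{i,t}\E\bigl[w^0_{it}\breve X_{it}\breve X_{it}'\bigr],\qquad
\overline B=\frac1n\sum_{i,t}\bar h_{it}\,\E\bigl[\chi^0_{it}\breve X_{it}\bigr].
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Theorems~\ref{thm:normal} and~\ref{thm:boot} hold along every sequence of covariate arrays that satisfy the assumptions with the given constants. Hence they hold uniformly over such arrays, and $X$ is one of them wpa1. This proves (i) and shows that $\sup_x|F_{\theta_0}(x)-G(x)|\to0$ in probability.

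For (ii) it suffices to show that $W-\overline W$ and $B-\overline B$ are $o_p(1)$. Indeed, $\sup_x|F_{\theta_0}(x)-\overline G(x)|$ then tends to zero in probability and, being bounded, in mean. Both claims follow.

Consider uniformly bounded functions of the individual $X_{it}$. Their column sums deviate from their means by $o(n)$ in $L^2$, uniformly, by independence. So do their row sums, because the covariance of two variables bounded by one is at most four times their mixing coefficient in absolute value \citep{Ibr}.

By Lemma~\ref{lem:proj}, $\breve X_{it,k}-\widetilde X_{it,k}=u_i'\gamma_{t0}+\alpha_{i0}'v_t$ for some random but uniformly bounded $u_i$ and $v_t$. Since the residuals $\widetilde X_{it,k}$ are orthogonal to $\mathcal{T}$ with weights $w^0_{it}$,
\[
\sum_{i,t}w^0_{it}(\breve X_{it,k}-\widetilde X_{it,k})^2
=\sum_iu_i'\sum_tw^0_{it}\breve X_{it,k}\gamma_{t0}+\sum_tv_t'\sum_iw^0_{it}\breve X_{it,k}\alpha_{i0}.
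\]
The inner sums have mean zero by the normal equations that define $\breve X$, so the right side is $o_p(n^2)$. Also,
\[
n|h^0_{it}-\bar h_{it}|\le Cn^{-1}\bigl(\|A^0_i-\E A^0_i\|+\|\Gamma^0_t-\E\Gamma^0_t\|\bigr)\to0
\]
in $L^2$, uniformly in $i$ and $t$. We may therefore replace $\widetilde X$ by $\breve X$ and $h^0$ by $\bar h$ in $W$ and $B$, at a cost of $o_p(1)$. The resulting expressions are averages of bounded functions of the individual $X_{it}$. They differ by $o_p(1)$ from their means, which are $\overline W$ and $\overline B$.
\end{proof}

\end{document}
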